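# A Lie Costs Two Evaluations: Anchored Acceleration with a Faulty Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what anchored acceleration costs when up to $J$ oracle answers are replaced, without warning, by arbitrary vectors. For smooth convex-concave minimax problems, we give a retracting anchored extragradient method (RAEG) that reaches gradient norm $\varepsilon$ in $\mathcal O(LD/\varepsilon+J)$ evaluations, plus a logarithmic term for the initial step size. Here $L$ is the smoothness constant and $D$ bounds the initial distance to a solution. The method needs neither constant, and it converges linearly under strong convexity-concavity. We then determine the price of a lie. For nonexpansive maps, the optimal deterministic residual after $n>2J$ evaluations is exactly $2D/(n-2J+1)$, with an exact analogue for every contraction factor. For minimax problems, the asymptotic price is two evaluations per lie if $L$ is known and three if it is not.

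## 1 Introduction

Our subject is the smooth convex-concave problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\mathcal L(x,y).\tag{1}$$

Anchored methods such as EAG (Yoon & Ryu, 2021) and FEG (Lee & Kim, 2021) reduce its gradient norm at the optimal rate $\mathcal O(1/k)$. The recent MA⁴EG method (Anonymous, 2026) does so while adapting to both smoothness and strong convexity-concavity. It is driven by an *adaptive clock*, and it survives a bounded number of *unsafe* iterations, each of which multiplies its error bound by a constant.

However, an unsafe iteration of MA⁴EG is a mild accident: the step is too long, but the gradients are correct. One incorrect gradient can make its curvature estimate arbitrarily large, and all later steps arbitrarily small. The generic remedy is to repeat every query until $J+1$ answers agree, which multiplies the running time by at least $J+1$.

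The clock suggests that this is wasteful. It is computed from a single evaluation, and it certifies progress regardless of how the current point was reached. We therefore ask: *how many evaluations does a bad iteration cost when the evaluation itself may be false?*

**Contributions.** We show that the cost is additive and find its sharp constants.

- RAEG retains both rates of MA⁴EG, without knowing the problem constants, when a constant fraction of the answers are arbitrary (Theorems 1 and 2).
- For nonexpansive and contractive maps, $n$ evaluations with $J$ lies are worth exactly $n-2J$ honest evaluations (Theorem 3). This extends the exact complexity theorem of Park & Ryu (2022) to every $J$.
- The two kinds of adaptivity have different prices. Not knowing the strong convexity-concavity parameter leaves the price of a lie at two evaluations. Not knowing the smoothness constant raises it to three (Theorem 4).

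---

**Algorithm 1** RAEG

Choose $z_0$, a tolerance $\varepsilon>0$, a lie budget $J$, and a step $h=h_0>0$. Set $a=z_0$. Start a stack with the *root* record $(a,0)$. A non-root record $(z,g)$ is a *candidate* if $\|g\|\le\varepsilon$.

Repeat the following, where $(z,g)$ is the top record.

1. **Vote.** If the record is a candidate, let $c$ be its counter. If $c>J$, return $z$. Otherwise query $z$. Increase $c$ by one if the answer is $g$, and decrease it by one if not. Pop the record if $c=0$.
2. **Trial.** If the record is not a candidate, compute $\tau=\tau(z,g)$ from (3) and set
$$\beta=\frac h{\tau+h},\qquad w=(1-\beta)z+\beta a,\qquad p=w-(1-\beta)hg,\qquad z^+=w-hv,\tag{2}$$
where $v$ is the answer at $p$. Let $g^+$ be the answer at $z^+$. Apply the first case that holds.
   - *Unsafe:* if $2h\|g^+-v\|>\|z^+-p\|$, halve $h$.
   - *Conflict:* if $\tau\langle g^+-g,z^+-z\rangle<0$, pop the top record.
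   - *Accepted:* otherwise, push $(z^+,g^+)$ with counter $1$ and double $h$.

---

### 1.1 Preliminaries and Notation

Write $z=(x,y)\in\mathbb R^d$ and $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, so that $\|F\|=\|\nabla\mathcal L\|$. The objective is $L$-smooth if $F$ is $L$-Lipschitz. If it is $\mu$-strongly convex-concave, then

$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2.$$

The convex-concave case is $\mu=0$. We assume that $F$ has a zero $z^\star$ with $\|z_0-z^\star\|\le D$. An *$\varepsilon$-solution* is a point with $\|F(z)\|\le\varepsilon$.

A method queries points adaptively and receives one vector per query. An answer is a *lie* if it differs from the operator's value at the queried point. Lies are unmarked, may have any size, and may depend on the method and the whole history. The method receives a budget $J$, and must stop with a correct output whenever at most $J$ lies are told. We write $j\le J$ for the number actually told. Lower bounds concern deterministic methods, with no span assumption.

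With $[t]_+=\max\{t,0\}$, the *clock* of a pair $(z,g)$ is

$$\tau(z,g)=\frac{2[\langle g,a-z\rangle]_+}{\|g\|^2},\qquad \tau(z,0)=0.\tag{3}$$

A non-root record $(z,g)$ is *true* if $g=F(z)$, and *false* otherwise.

### 1.2 Prior Work

**Anchoring-based acceleration.** Anchoring originates with Halpern (1967). Lieder (2021) and Kim (2021) obtained the residual bound $2D/(n+1)$ for nonexpansive maps. Park & Ryu (2022) proved it optimal and extended it to contractions. For problem (1), the orders $LD/\varepsilon$ and $(L/\mu)\log(1/\varepsilon)$ are optimal (Yoon & Ryu, 2021; Zhang et al., 2022). These results assume honest answers.

**Adaptive methods.** The clock (3) appears in Suh et al. (2023) and He et al. (2024). MA⁴EG combines it with explicit steps and a moving anchor. Lee & Kim (2021) and Sun et al. (2026) handle unknown smoothness by backtracking. RAEG takes its step and one-step estimates from MA⁴EG, but fixes the anchor and backtracks.

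**Optimization with faulty oracles.** Devolder et al. (2014) and Sangsiri & Tao (2026) study errors of bounded size. Cartis & Scheinberg (2018) allow randomly occurring bad gradients but use exact function values. Stoyanov & Webster (2015) reject suspicious steps of contractive iterations under random hardware faults. Van Erven et al. (2021) allow $J$ arbitrary outliers at additive regret $\mathcal O(J)$. After averaging, this leaves a term $J/n$, which does not vanish at a constant fraction of outliers. Our bounds have no such floor and need no trusted oracle.

**Search and coding with lies.** Recovery by backtracking is classical (Feige et al., 1994; Schulman, 1996; see Pelc, 2002). Discarding two incompatible answers together is the idea of the majority algorithm of Boyer & Moore (1991). The rubber method for feedback codes also spends two symbols per error (Ahlswede et al., 2006). We borrow these devices, and show that for anchored iteration they can be exactly optimal.

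## 2 RAEG

Algorithm 1 keeps its earlier iterates so that it can retract them. A conflict violates monotonicity, so one of the two answers involved is a lie, and the method discards both. An unsafe trial may result from either a lie or a long step. The step is therefore halved, but it recovers after accepted trials.

The initial step enters the bounds only through

$$K_0:=\big|\lceil\log_2(2Lh_0)\rceil\big|.$$

**Theorem 1 (Convex-concave).** *Let $\mathcal L$ be convex-concave and $L$-smooth, with a saddle point within distance $D$ of $z_0$. If $j\le J$ lies are told, Algorithm 1 returns an $\varepsilon$-solution after at most*

$$\frac{32LD}{\varepsilon}+J+6j+2K_0+4$$

*evaluations.*

**Theorem 2 (Strongly convex-concave).** *If $\mathcal L$ is also $\mu$-strongly convex-concave with $\mu>0$, the same algorithm uses at most*

$$\frac{104L}{\mu}\log\Big(1+\frac{\mu D}{\varepsilon}\Big)+J+8j+2K_0+4$$

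*evaluations.*

### 2.1 Discussion

The budget $J$ is needed only for stopping. Suppose the method runs with $J=\infty$, and $j_n$ of its first $n$ answers are lies. The proof of Theorem 1 shows that, between iterations, the top record is an $\varepsilon$-solution whenever

$$n>32LD/\varepsilon+6j_n+2K_0.$$

Thus any fraction of lies below $1/6$ is tolerated without being known.

Some lies pass every test and stay in the stack forever. They change the trajectory, so RAEG does not reconstruct an honest run. It has no need to: the tests force the *reported* clock to advance, and any later true record turns that advance into a valid residual bound.

### 2.2 Proof Outline

Two facts drive the analysis. First, a true record satisfies

$$\tau(z,g)\,\|g\|\le2D.\tag{4}$$

Indeed, monotonicity gives $\langle g,a-z\rangle\le\langle g,a-z^\star\rangle\le D\|g\|$.

Second, every accepted trial with $g^+\ne0$ satisfies

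$$\tau(z^+,g^+)\ge\tau(z,g)+h,\tag{5}$$

whether or not its answers are honest. Hence the stack holds only $\mathcal O(LD/\varepsilon)$ true non-candidates created with steps above $1/(4L)$.

Each false or popped record can be charged to a lie of its own. The remaining trials are counted by viewing $\log_2h$ as a walk with unit steps. Appendix B gives the details.

## 3 The Exact Price of a Lie

We first consider fixed-point problems, where the honest complexity is known exactly. This setting includes implicit methods for (1), since the reflected resolvent $2(I+hF)^{-1}-I$ is nonexpansive.

Fix $\rho\in(0,1]$ and $D>0$. The oracle now evaluates a $\rho$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ that has a fixed point within distance $D$ of the starting point. Define

$$\varphi_k=\sum_{i=0}^k\rho^{-2i},\qquad R_N=\frac{\rho+\rho^{-N}}{\varphi_N}=\frac{1+\rho}{\sum_{i=0}^N\rho^{-i}}.$$

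Park & Ryu (2022) showed that $R_ND$ is the optimal residual after $N$ honest evaluations.

**Theorem 3 (Exact complexity).** *Let $N\ge1$ and $0\le j\le J$.*

1. *If $j$ lies are told, Algorithm 2 in Appendix A returns $x$ with $\|x-Tx\|\le R_ND$ after at most $N+J+j$ evaluations.*
2. *Let $d\ge2(N+J+1)$. Every method that guarantees $\|x-Tx\|<R_ND$ against $J$ lies makes more than $N+J+j$ evaluations on some run with at most $j$ lies.*

*Consequently, in sufficiently high dimension, the optimal residual after $n>2J$ evaluations is exactly $R_{n-2J}D$. For nonexpansive maps it is*

$$\frac{2D}{n-2J+1}.$$

Each lie that must be guarded against costs one evaluation, and each lie actually told costs one more. Every fraction of lies below $1/2$ preserves the accelerated rate.

A liar who simply withholds information wastes only $J$ evaluations. To waste $2J$, we insert a positive part into the usual hard instance. The method must then know the sign of the first hidden direction before it can discover the second, and the liar keeps that sign ambiguous for $2J+1$ queries.

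We now return to gradient evaluations for (1). For a given method, let $n(J,j)$ be its worst-case number of evaluations with budget $J$ and at most $j$ lies. The worst case is over $L$-smooth convex-concave objectives with a saddle point within distance $D$. Call a method *$L$-free* if it is correct for every finite smoothness constant.

**Theorem 4 (Price of adaptivity).** *Let $0<\varepsilon<LD$, $J\ge1$, and $0\le j\le J$.*

1. *Every method has $n(J,j)\ge J+j+1$. For each integer $r\ge1$, there is a method that knows $L$, but not $D$ or $\mu$, with*
$$n(J,j)\le J+j+\frac jr+\frac{2(r+1)LD}{\varepsilon}+2.$$
2. *Every $L$-free method has $n(J,j)\ge J+2j+2$, even if it knows $D$.*
3. *There is a method that knows none of $L,D,\mu$ and has*
$$n(J,j)\le J+2j+\mathcal O(J^{2/3})$$
*as $J\to\infty$ with $L,D,\varepsilon$ fixed. It exceeds the bounds of Theorems 1 and 2 by at most $4J+2$.*
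4. *If $D$ is known, then for each integer $r\ge5$ there is an $L$-free method with*
$$n(J,j)\le J+2j+5J/r+\mathcal O(r^2LD/\varepsilon),$$
*where the implied constant is absolute.*

*Consequently, the optimal value of $\limsup_{J\to\infty}n(J,J)/J$ is $2$ when $L$ is known and $3$ when it is not.*

## 4 Conclusion

The adaptive clock certifies progress from one evaluation, and this makes anchored acceleration robust to arbitrary false answers. A lie costs exactly two evaluations in fixed-point problems. In minimax problems it asymptotically costs two or three, according to whether the smoothness constant is known.

Some constants remain open. The coefficients $6$ and $8$ in Theorems 1 and 2 are not optimized. With $L$ and $D$ known, optimizing $r$ gives $2J+\mathcal O(LD/\varepsilon+\sqrt{JLD/\varepsilon})$ evaluations, and we do not know whether the square-root term is necessary. We also do not know whether randomization improves Theorem 3. Our methods store a stack of iterates and assume that honest answers are exact.

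## A Algorithm Specifications

**Algorithm 2 (Retracting Halpern).** Translate the starting point to $0$, and let $\lambda_k=1-1/\varphi_k$ be the weights of Park & Ryu (2022). Keep a stack $(x_0,t_0),\dots,(x_{k-1},t_{k-1})$, initially empty. Repeat the following until $N+J$ pushes have been made in total.

1. With $k$ the current stack height, query
$$x=\begin{cases}0,&k=0,\\ \lambda_kt_{k-1},&1\le k<N,\\ x_{k-1},&k\ge N,\end{cases}$$
and call the answer $t$.
2. If $k=0$ or $\|t-t_{k-1}\|\le\rho\|x-x_{k-1}\|$, push $(x,t)$. Otherwise pop the top entry.

Return $\lambda_Nt_{N-1}$.

**Algorithm 3 (Fixed-step RAEG).** The parameters are $\varepsilon$, $J$, a fixed step $h$, an integer $r\ge1$, and a flag $\chi\in\{0,1\}$. The root and candidates are as in Algorithm 1. Each record may also store one answer $v$ at its predictor point $p$.

The root is *open*. A non-candidate becomes permanently open when its counter first reaches $r$. Candidates are never open.

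Start with $Q=0$, and repeatedly apply the relevant case to the top record $(z,g)$, whose counter is $c$.

1. *Not open.* If it is a candidate and $c+\chi Q>J$, return $z$. Otherwise query $z$. If the answer is $g$, increment $c$. If not, decrement $c$ and increment $Q$.
2. *Open, with no stored answer.* Query $p$ from (2) and store the answer $v$.
3. *Open, with a stored answer.* Query $z^+$ from (2), obtaining $g^+$.
   - If $h\|g^+-v\|>\|z^+-p\|$, erase $v$ and increment $Q$.
   - Otherwise, if $\tau\langle g^+-g,z^+-z\rangle<0$, decrement $c$ and increment $Q$.
   - Otherwise, push $(z^+,g^+)$ with counter $1$.

A non-root record is popped when its counter reaches $0$. In Algorithms 1 and 3 the root is never in conflict, because its clock is $0$.

## B Omitted Proofs of Section 2

The following calculations are those of Anonymous (2026). We repeat them to show which answers need to be honest.

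**Lemma 1 (Clock growth).** *Let $z,g,v$ and $g^+\ne0$ be arbitrary vectors. Let $\tau=\tau(z,g)$, define $p,z^+$ by (2), and write $\tau^+=\tau(z^+,g^+)$.*

1. *If $h\|g^+-v\|\le\|z^+-p\|$ and $\tau\langle g^+-g,z^+-z\rangle\ge0$, then $\tau^+\ge\tau+h$.*
2. *Suppose $F$ is $\mu$-strongly monotone and $L$-Lipschitz, $g=F(z)$, $g^+=F(z^+)$, $2h\|g^+-v\|\le\|z^+-p\|$, and $h>1/(4L)$. Then $\tau^+\ge q\tau+h$, where $q=1+\mu/(25L)$.*

*Proof.* Put $s=\tau+h$. From (2),

$$z-a=\frac sh(z-z^+)-sv,\qquad z^+-a=\frac\tau h(z-z^+)-sv,\qquad z^+-p=\frac hs(\tau g-sv).$$

The definition of the clock gives $\frac{\tau^2}2\|g\|^2+\tau\langle g,z-a\rangle=0$. Add this expression to the left side below, substitute the three identities, and complete squares to obtain

$$s\langle g^+,a-z^+\rangle-\frac{s^2}2\|g^+\|^2=\frac{\tau s}h\langle g^+-g,z^+-z\rangle+\frac{s^2}2\Big(\frac{\|z^+-p\|^2}{h^2}-\|g^+-v\|^2\Big).\tag{6}$$

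In part 1 the right side is nonnegative, so $\tau^+\ge s$.

For part 2 we may assume $\tau>0$. Let $A=\|z^+-z\|$ and $B=\|z^+-p\|$. The left side of (6) equals $\frac s2(\tau^+-s)\|g^+\|^2$. Since $s\ge\tau$,

$$(\tau^+-s)\,h^2\|g^+\|^2\ge\tau\big(2\mu hA^2+\tfrac34B^2\big).\tag{7}$$

From $\beta\tau=(1-\beta)h$ we get $\langle g,p-z\rangle=-\frac12(1-\beta)h\|g\|^2$. Hence $(1-\beta)h\|g\|\le2(A+B)$, and

$$h\|g^+\|\le h\|g^+-v\|+\|hv-(1-\beta)hg\|+(1-\beta)h\|g\|\le2A+\tfrac72B.$$

By Cauchy–Schwarz,

$$h^2\|g^+\|^2\le\Big(\frac2{\mu h}+\frac{49}3\Big)\big(2\mu hA^2+\tfrac34B^2\big).$$

The first factor is at most $25L/\mu$. Combining this with (7) proves part 2. ∎

### B.1 Proof of Theorem 1

A returned candidate has received at least $J+1$ identical answers. One is honest, so the output is correct. We bound the number $n$ of evaluations at the end of an arbitrary iteration, which also proves termination.

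**Step sizes.** This count follows the pattern of Cartis & Scheinberg (2018). Let $i=\lceil\log_2(2Lh)\rceil$. An accepted trial increases $i$ by one, an unsafe trial decreases it by one, and nothing else changes it.

Call a record *long* if it was created with $i\ge0$, that is, with $h>1/(4L)$. Let $P$ be the number of long records created, and let $U$ be the number of unsafe trials made with $i\le0$. Each of those $U$ trials has $h\le1/(2L)$, so it contains a lie.

These $P+U$ trials are exactly the ones that increase $|i|$. All other accepted or unsafe trials decrease $|i|$, so there are at most $P+U+K_0$ of them. If there have been $Q$ conflicts and $V$ voting queries, then

$$n\le4P+4U+2K_0+2Q+V.\tag{8}$$

**Charging.** A non-root record *owns* the answer $g^+$ that created it, the answers to its voting queries, and the answer $g^+$ of any conflict that popped it. No answer has two owners, and answers in unsafe trials have none. Writing $\ell$ for the number of lies a record owns, we have

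$$U+\sum_{\text{records}}\ell\le j.$$

Distribute $4P+2Q+V$ by charging a record $4$ if it is long, $2$ if a conflict popped it, and $1$ per voting query. There are four kinds of record.

- *A false or popped non-candidate.* It owns a lie, by definition or by monotonicity. Its charge is at most $6\le6\ell$.
- *A false or popped candidate.* Let it have $s$ agreeing answers, including the first, and $s'\le s$ disagreeing answers. If it is false, the $s$ agreeing answers are lies. If it is true and popped, the $s'=s$ disagreeing answers are lies. Thus $\ell\ge s\ge1$, and its charge is at most $4+2\ell-1\le5\ell$.
- *A true candidate still in the stack.* There is at most one, since nothing is pushed above a candidate. Here $\ell=s'$ and $s-s'\le J+1$, so its charge is at most $4+J+2\ell$.
- *A true non-candidate still in the stack.* Its charge is $4$ if it is long and $0$ otherwise.

Let $M$ be the number of long records of the last kind. Then (8) gives

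$$n\le4M+6j+2K_0+(J+4).\tag{9}$$

The term $J+4$ is needed only if the top record is a true candidate.

If $M\ge1$, Lemma 1 shows that the highest of these $M$ records has clock greater than $M/(4L)$. Its residual exceeds $\varepsilon$, so (4) gives $M\le8LD/\varepsilon$. This proves Theorem 1 and the claim in Section 2.1. ∎

### B.2 Proof of Theorem 2

Among the $M$ records, consider those directly above a false record. Move each one's charge of $4$ to that false record. The false record has not been popped, so its total charge becomes at most $8\le8\ell$. If $M'$ records remain, then

$$n\le4M'+J+8j+2K_0+4.$$

Each remaining record lies directly above a true record or the root. Lemma 1 gives $\tau^+\ge q\tau+1/(4L)$ in both cases, since the root has $\tau=0$. Clocks increase along the non-candidates in the stack. By (4), therefore,

$$\frac1{4L}\cdot\frac{q^{M'}-1}{q-1}\le\frac{2D}\varepsilon.$$

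Thus $q^{M'}\le1+\mu D/\varepsilon$. Since $\log q\ge\mu/(26L)$, the theorem follows. ∎

## C Omitted Proofs of Section 3

### C.1 Proof of Theorem 3: Upper Bound

Define

$$C_k(x,t)=\varphi_k\|x-t\|^2+\rho^2\|x\|^2-\|t\|^2.$$

For $\rho=1$, $k\ge1$ and $x\ne t$, the condition $C_k\le0$ says that the clock of $(x,x-t)$ is at least $k$.

Write $\lambda=\lambda_{k+1}$ and $x'=\lambda t$. We have $\rho^2\varphi_{k+1}=\varphi_k+\rho^2$ and $\lambda\varphi_{k+1}=\varphi_{k+1}-1$. Expanding, for any $x,t,t'$,

$$\begin{aligned}C_k(x,t)&=\varphi_{k+1}\rho^2\|x'-x\|^2-(1-\lambda\rho^2)\|t\|^2,\\ C_{k+1}(x',t')&=\lambda\big[\varphi_{k+1}\|t'-t\|^2-(1-\lambda\rho^2)\|t\|^2\big].\end{aligned}$$

Hence

$$\|t'-t\|\le\rho\|x'-x\|\quad\Longrightarrow\quad C_{k+1}(x',t')\le\lambda C_k(x,t).\tag{10}$$

Since $C_0(0,t)=0$, every stack entry with index $k<N$ satisfies $C_k(x_k,t_k)\le0$, whether it is honest or not.

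Each pop discards two answers that violate the Lipschitz condition, so at least one is a lie. The number $Q$ of pops is therefore at most $j$, and the algorithm stops after $N+J+Q\le N+J+j$ evaluations.

The final stack has $N+J-Q$ entries and at most $J-Q$ lies. Its top $J-Q+1$ entries all equal $(x_{N-1},t_{N-1})$, so $t_{N-1}=Tx_{N-1}$. By (10), the output $x$ satisfies $C_N(x,Tx)\le0$.

Let $x^\star$ be a fixed point with $\|x^\star\|\le D$. Put $X=x-x^\star$, $Y=Tx-x^\star$ and $\eta=\|x-Tx\|$. Since $\|Y\|\le\rho\|X\|$,

$$\|Y-\rho^2X\|^2=\rho^2\eta^2+(1-\rho^2)\big(\|Y\|^2-\rho^2\|X\|^2\big)\le\rho^2\eta^2.$$

It follows that

$$\begin{aligned}\varphi_N\eta^2&\le\|Tx\|^2-\rho^2\|x\|^2\\&=\|Y\|^2-\rho^2\|X\|^2+2\langle Y-\rho^2X,x^\star\rangle+(1-\rho^2)\|x^\star\|^2\\&\le2\rho D\eta+(1-\rho^2)D^2.\end{aligned}$$

Because $\rho^2+(1-\rho^2)\varphi_N=\rho^{-2N}$, this quadratic inequality gives $\eta\le R_ND$. ∎

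### C.2 Proof of Theorem 3: Lower Bound

We modify the cyclic-shift instance of Park & Ryu (2022) and choose its basis with a resisting oracle (Nemirovsky & Yudin, 1983). Take the starting point to be $0$.

**The instance.** Set $c=D/(\rho^N\sqrt{\varphi_N})$ and $b=c(1+\rho^{N+1})$. For orthonormal $e_1,\dots,e_{N+1}$, write $\xi_i=\langle x,e_i\rangle$ and define

$$Tx=(b-\rho\xi_{N+1})e_1+\rho[\xi_1]_+e_2+\rho\sum_{i=2}^N\xi_ie_{i+1}.\tag{11}$$

This map is $\rho$-Lipschitz. It fixes $c\sum_{i=1}^{N+1}\rho^{i-1}e_i$, which has norm $D$. If $\xi_{N+1}=0$, then telescoping gives

$$\Big\langle Tx-x,\ \sum_{i=1}^{N+1}\rho^{1-i}e_i\Big\rangle=b+[\xi_1]_+-\xi_1\ge b.$$

Consequently,

$$x\perp e_{N+1}\quad\Longrightarrow\quad\|x-Tx\|\ge b/\sqrt{\varphi_N}=R_ND.\tag{12}$$

**The adversary.** Suppose a method has the stated guarantee and makes at most $N+J+j$ queries on every run with at most $j$ lies. Pad shorter runs with dummy queries. Fix a unit vector $u$.

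1. For each of the first $2j+1$ queries $x$, answer $bu$ if $\langle x,u\rangle\le0$, and answer $-bu$ otherwise. Then choose $e_1\in\{u,-u\}$ so that $be_1$ was the majority answer.
2. For $i=2,\dots,N$, on receiving query number $2j+i$, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all queries received so far. Answer according to (11), with $\xi_i=\dots=\xi_{N+1}=0$. This uses only $e_1,\dots,e_i$.
3. Choose a unit vector $e_{N+1}$ orthogonal to $e_1,\dots,e_N$ and to these $N+2j$ queries. This defines $T$. Answer all further queries honestly.

A majority query in phase 1 has $\xi_1\le0$ and $\xi_2=\dots=\xi_{N+1}=0$, so its answer $be_1$ is honest. All answers in phases 2 and 3 are honest as well. The run thus has at most $j$ lies, and the method returns some $\hat x$ after $J-j$ queries in phase 3.

Now replace $e_{N+1}$ by a unit vector that is orthogonal to $e_1,\dots,e_N$, to the first $N+2j$ queries, and to $\hat x$. The dimension assumption permits this. Call the resulting map $T'$.

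The maps $T$ and $T'$ agree on the first $N+2j$ queries. The same transcript is therefore a run on $T'$ with at most $j+(J-j)=J$ lies. But (12) gives $\|\hat x-T'\hat x\|\ge R_ND$, a contradiction.

Taking $j=J$ in both parts gives the optimal residual $R_{n-2J}D$. ∎

### C.3 Proof of Theorem 4: Upper Bounds

**Lemma 2.** *If $h\le1/L$, Algorithm 3 returns an $\varepsilon$-solution after at most*

$$J+\Big(2-\chi+\frac1r\Big)j+\frac{2(r+1)D}{h\varepsilon}+2$$

*evaluations. If $\chi=0$, any point it returns is an $\varepsilon$-solution, whatever $h$ is.*

*Proof.* The last claim holds because the output has $J+1$ agreeing answers. Now assume $h\le1/L$.

Call the answer that created a record, and each later agreeing answer in case 1, an *endorsement* of that record. Whenever $Q$ increases, pair the new answer with the erased predictor answer if there is one. Otherwise pair it with an unpaired endorsement of the top record.

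These $Q$ pairs are disjoint. Each violates single-valuedness, monotonicity, or Lipschitz continuity, so each contains a lie. A record's counter equals its number of unpaired endorsements. At most $J-Q$ unpaired answers are lies, so the stopping rule is also correct for $\chi=1$.

Put $M=2D/(h\varepsilon)$. By Lemma 1 and (4), the stack holds at most $M$ true non-candidates. At any time, the answers received fall into the following classes.

- There are $2Q$ paired answers.
- There are at most $j-Q$ unpaired false endorsements.
- There are at most $rM$ unpaired true endorsements of non-candidates, since popped records have none.
- There are at most $J+1-\chi Q$ unpaired true endorsements of a candidate. Indeed, $c+\chi Q\le J+1$ when a candidate is created. Each query on it is made with $c+\chi Q\le J$ and raises this quantity by at most one.
- There is at most one unpaired predictor answer for each record ever opened.

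An opened record is the root, one of the at most $M$ true non-candidates in the stack, or a false or popped record. A record of the last kind received at least $r$ endorsements. Each of these is a lie or is paired with a lie, and distinct endorsements give distinct lies. So there are at most $j/r$ such records.

The total is at most

$$2Q+(j-Q)+rM+(J+1-\chi Q)+(1+M+j/r).$$

Using $Q\le j$ gives the stated bound. ∎

For part 1, take $h=1/L$ and $\chi=1$.

For part 3, run Algorithm 3 with $r=\lceil J^{1/3}\rceil$, $h=1/r$ and $\chi=0$. If it has not returned within $4J+2$ evaluations, run Algorithm 1 from scratch. This method is always correct, and it exceeds the bounds of Theorems 1 and 2 by at most $4J+2$. For fixed $L,D,\varepsilon$ and large $J$, we have $h\le1/L$. Lemma 2 then gives $J+2j+\mathcal O(J^{2/3})$ evaluations, which is below the cutoff.

For part 4, use the same construction with the given $r$ and with $h=h_0=r^2D/(J\varepsilon)$.

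- If $h\le1/L$, Lemma 2 gives at most $J+2j+5J/r+2\le4J+2$ evaluations.
- If $h>1/L$, then $J<r^2LD/\varepsilon$ and $K_0\le1+\log_2(2r^2LD/\varepsilon)$. Theorem 1 bounds the total by $\mathcal O(r^2LD/\varepsilon)$. ∎

### C.4 Proof of Theorem 4: Lower Bounds

Take $z_0=0$. For a nondecreasing Lipschitz function $\psi:\mathbb R\to[-1,1]$, define

$$\mathcal L_\psi(x,y)=\frac L2\|x\|^2-\frac L2\|y\|^2+LD\int_0^{x_1}\psi(s)\,ds.$$

This objective is smooth and strongly convex-concave, and its saddle point lies within distance $D$ of $0$. Every $\varepsilon$-solution satisfies

$$|x_1+D\psi(x_1)|\le\varepsilon/L<D.\tag{13}$$

Write $\mathcal L_\pm$ for the objectives with $\psi\equiv\pm1$. Both are $L$-smooth, and by (13) they have no common $\varepsilon$-solution.

**Part 1.** Answer the first $j$ queries according to $\mathcal L_+$ and all others according to $\mathcal L_-$. This is a run on $\mathcal L_-$ with at most $j$ lies. If it stops within $J+j$ queries, it is also a run on $\mathcal L_+$ with at most $J$ lies. Its output cannot be correct for both.

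**Part 2.** Answer each of the first $2j+1$ queries according to $\mathcal L_-$ if $x_1\le0$, and according to $\mathcal L_+$ if $x_1>0$. Then continue with the objective used more often. This is a run on an $L$-smooth objective with at most $j$ lies. Suppose it stops within $J+2j+1$ queries. By (13), its output satisfies

$$|x_1|\ge D-\varepsilon/L.$$

Choose $\delta>0$ smaller than $D-\varepsilon/L$ and smaller than every positive first coordinate among the first $2j+1$ queries. Let $\psi$ equal $-1$ on $(-\infty,0]$, equal $1$ on $[\delta,\infty)$, and be affine in between.

The first $2j+1$ answers are all honest for $\mathcal L_\psi$. The whole transcript is therefore a run on $\mathcal L_\psi$ with at most $J$ lies, and an $L$-free method must return an $\varepsilon$-solution of it. By (13), this forces $0<x_1<\delta$, a contradiction. ∎
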